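# Pricing Web-scale Tiering as an Unseen Species Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a good cache of up to $C$ pages takes a log of $\Omega(C)$ queries. We ask how many queries it takes to learn what the best cache would *cost*. For the flow formulation of tiering, with at most $r$ pages per query and fixed accuracy $\varepsilon$, the answer is of order $r^{\Theta(1/\varepsilon)}\,C/\log C$, for all $r$ up to a small power of $\log C$. Nothing is assumed about the query-page graph. If the price per page is replaced by a hard capacity, the saving disappears already for $r=2$.

## A The Pricing Problem

### A.1 Setting

Assume that queries are drawn independently from an unknown distribution $P$. Each query $q$ is a set of at most $r$ pages from a finite but arbitrarily large collection, and it is a miss unless all its pages are cached. Leung, Quadrianto, Smola and Tsioutsiouliklis [1] replace the capacity of the cache by a price per page. Denote this price by $1/C$. For two tiers their problem is, up to an additive constant,

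$$V:=\min_S\Big[\,|S|/C+P(q\not\subseteq S)\Big].\tag{1}$$

The empty cache costs at most 1, so an optimal cache has at most $C$ pages. By max-flow min-cut, $V$ is also the largest flow in which each query $q$ sends at most $P(q)$ to its pages and each page receives at most $1/C$.

Section B.2 of the supplement to [1] points out that the method needs many more queries than cached pages, which is prohibitive for the largest tiers. However, deciding whether a tier is worth buying requires only the number $V$. Can we learn it from a log that is too short to say which pages belong in the tier?

### A.2 Main Result

Denote by $m(C,r,\varepsilon)$ the least number of queries from which $V$ can be estimated within $\varepsilon$, with probability at least $2/3$, for every $P$.

**Theorem 1** *Fix $0<\varepsilon\le1/140$. There are $a,b,C_0>0$, depending only on $\varepsilon$, such that for $C\ge C_0$ and $1\le r\le(\log C)^{\varepsilon/40}$,*

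$$a\,r^{1/(560\varepsilon)}\frac{C}{\log C}\;\le\; m(C,r,\varepsilon)\;\le\; b\,r^{37/\varepsilon}\frac{C}{\log C}.$$

Thus every fixed query size has sample complexity $\Theta(C/\log C)$. Since $m$ is monotone in $r$, we also obtain a threshold: $m=C/(\log C)^{1-o(1)}$ holds if and only if $r=(\log C)^{o(1)}$. The result is asymptotic, and our constants are far too large for practical use.

For comparison, a cache chosen from $o(C)$ queries may be essentially no better than the empty one.

**Lemma 2** *For even $C$, every rule that chooses a cache from $m$ queries has expected cost at least $1-m/C$ on some instance with $r=1$ and $V=1/2$.*

### A.3 Earlier Work

For $r=1$ we have $V=\sum_d\min(P(\{d\}),1/C)$. The rate $C/\log C$ for such sums is due to Valiant and Valiant [2]; see also [3, 4, 5]. For $r\ge2$ the page frequencies no longer determine $V$, and we know of no earlier $o(C)$ bound. Kong and Valiant [6] separate estimating an optimal value from learning an optimizer in linear prediction.

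The closest graph problem is that of Kapralov et al. [7]. They approximate the matching number of a graph with $e$ edges within a constant factor from $e$ random edges, and show that $e^{1-o(1)}$ are needed. Theorem 1 concerns the scale that such bounds leave unresolved.

An exponent $\Theta(1/\varepsilon)$ also governs local algorithms for matching, by Behnezhad, Roghani and Rubinstein [8] and Cohen and Roghani [9]. Those algorithms may look up the neighbors of any vertex, whereas most relevant pages may never occur in our log. On the other hand, the log is large enough to detect tiny statistical differences, so our lower bound needs exact cancellation. It shares with [8] the idea of a long chain with a hidden break.

## B Estimation from a Short Log

We approximate $V$ by the mean of a short signed walk on a long *virtual* log, and then simulate that walk from the real log. Let

$$\delta=\varepsilon/9,\quad M=\lceil\delta^{-2}\rceil,\quad R=\lceil1/\delta\rceil,\quad \Lambda=\lceil2M/\delta\rceil r,\quad K=(R\Lambda)^2,\quad L=\lceil K^{1+1/\delta}\log(1/\delta)\rceil.$$

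### B.1 From Flows to Traces

Given a bipartite graph, denote by $A$ its biadjacency matrix with independent uniform entries from $\{1,\dots,R\}$ on the edges. Let $H:=I-AA^\top/K$. The next lemma combines the rank characterization of matchings [10] with Lück's bound on the small eigenvalues of integer matrices [11].

**Lemma 3** *If all degrees are at most $\Lambda$ and the matching number is $\nu$, then $(1-3\delta)\nu\le\mathbb E\operatorname{tr}(I-H^L)\le\nu$.*

The virtual log consists of $\mathrm{Poi}(MC)$ independent queries. Page $d$ occurs in it $\mathrm{Poi}(\mu_d)$ times, where $\mu_d:=MC\cdot P(d\in q)$. We also give each page an independent *test count* with the same law.

Fix a set $U$ of excluded pages. A page is *active* if it lies outside $U$ and both its test count and its number of occurrences are at most $\Lambda$. Join every virtual query to $M$ copies of each of its active pages. This graph has degrees at most $\Lambda$. We form $A$ and $H$ from it, with the queries as rows.

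**Lemma 4** *If $|U|\le\delta C$, then $V-6\delta\le\mathbb E\operatorname{tr}(I-H^L)/(MC)\le V$.*

### B.2 Deferred Sampling

Add one more query $o\sim P$ to the virtual log. By the Mecke formula for Poisson processes, the quantity in Lemma 4 equals $\mathbb E[1-(H^L)_{oo}]$ for the enlarged log. To sample it, start at $q=o$ with weight $w=1$ and repeat the following step $L$ times.

- With probability $1/2$, stay at $q$ and double $w$.
- Otherwise draw $(i,i')$ uniformly from $[r]\times[\Lambda]$. Let $d$ be the $i$-th page of $q$, and $q'$ the $i'$-th query containing $d$. If either does not exist or $d$ is inactive, set $w=0$. Else multiply $w$ by $-2r\Lambda K^{-1}\sum_cA_{qc}A_{q'c}$, where $c$ ranges over the copies of $d$, and move to $q'$.

Output $Y=1-w$ if the walk ends at $o$, and $Y=1$ otherwise. The expected weighted transition matrix is $H$, and every factor has absolute value at most 2. Hence

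$$|Y|\le2^{L+1}\quad\text{and}\quad|\mathbb EY-V|\le6\delta.\tag{2}$$

The virtual log can be generated as the walk needs it. Denote by $P_d$ the law of $q$ given $d\in q$. A *list* for $d$ is a sequence of $\mathrm{Poi}(\mu_d)$ independent draws from $P_d$.

On the first visit to $d\notin U$, draw a list and take its length as the test count. If this is at most $\Lambda$, we *open* $d$: draw a second list, discard the queries that contain a previously opened page, and add the already known queries that contain $d$. A Poisson process is independent on disjoint sets, so this procedure is exact. It requests at most $2L$ lists.

### B.3 Extrapolating a Single Page

The real log supplies lists that are shorter by a factor $u$. Good and Toulmin [12] correct for this with signed coefficients, which Orlitsky, Suresh and Wu [3] make bounded by smoothing. We need a version that has exponentially small bias and never asks for more queries than were observed.

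**Lemma 5** *For $u>0$ and an integer $\Gamma\ge1$ there are functions $h_0,\dots,h_\Gamma$ such that $h_j(N)=0$ for $N<j$, $|h_j|\le3e^{10u\Gamma}$, and for every $\mu\ge0$,*
$$\big|\mathbb E_{N\sim\mathrm{Poi}(\mu/u)}h_j(N)-e^{-\mu}\mu^j/j!\big|\le e^{-\Gamma}.$$

### B.4 The Estimator

Let $\Gamma=30L$ and $u=\log C/(5600L^2)$. We replace any list longer than $\Gamma$ by the symbol *overflow*. If a test list overflows, the page is inactive. If a second list overflows, the walk aborts with output 0.

Take $\mathrm{Poi}(2rMC/u)$ real queries and give every page two bins, one for each list. Each query picks one of $r$ positions and one of two bins uniformly. It is placed in that bin of the page at that position, if there is such a page. The bins are then independent, and a bin of $d$ holds $N\sim\mathrm{Poi}(\mu_d/u)$ draws from $P_d$.

To answer a list request, choose one of the $\Gamma+2$ outcomes $0,\dots,\Gamma$, overflow uniformly.

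- For outcome $j$, return the first $j$ queries of the bin with multiplier $(\Gamma+2)h_j(N)$. If $N<j$ the multiplier is zero and we stop.
- For overflow, use the multiplier $(\Gamma+2)(1-\sum_jh_j(N))$.

A *run* performs the walk from a fresh real query $o$ and returns its output times all multipliers. The estimator is the average of $\lceil\sqrt C\rceil$ runs. In each run, $U$ is the set of pages visited in earlier runs. Hence no bin is read twice, however popular its page.

## C Hard Instances

### C.1 Matching Moments

We start from two priors with equal moments, as in [2, 4]. Our construction applies them recursively, in the spirit of the composition of dual polynomials [13].

**Lemma 6** *For an integer $k\ge1$ and $0<\gamma\le1/10$ there are distributions $\nu_1$ on $[1,4k^2/\gamma]$ and $\nu_0$ on $\{0\}\cup[1,4k^2/\gamma]$ with the same first $k$ moments, mean at most 8, and $\nu_0(\{0\})\ge1-4\gamma$. For $\tau=\gamma/(100k)$, the two mixtures $\int\mathrm{Poi}(\tau y)\,d\nu_b(y)$ are within total variation $4^{-k}$.*

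### C.2 A Chain of Classes

Let
$$T=\lfloor1/(140\varepsilon)\rfloor,\quad J=2T,\quad\gamma=\frac1{16J^2},\quad k=\Big\lfloor\sqrt{\gamma^3r/(4J)}\Big\rfloor,\quad Q=\frac{4Jk^2}{\gamma},$$
so that $Q\le\gamma^2r$. Assume for now that $k\ge2$. Let $k'=\lceil\log C/k^T\rceil$ and $\tau=\gamma/(100k')$. Denote by $\nu_b$ and $\nu_b'$ the priors of Lemma 6 for $k$ and $k'$, and by $\bar y$ the mean of $\nu'_b$. Limits are taken as $C\to\infty$, uniformly over the range of $r$ in Theorem 1.

There are $J$ *classes* $0,\dots,J-1$ and $J-1$ *links*. Link $\ell$ joins classes $\ell-1$ and $\ell$, has *depth* $\min(\ell,J-\ell)$, and is either on or off. In the *intact* instance all links are on. In the *broken* instance only the middle link $T$ is off.

Each of $n=\lfloor C/(\bar y+\frac12)\rfloor$ pages independently receives a uniform class $c_d$. Given its class, it receives the following independent data.

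- For each $i\ne c_d$, an *affinity* $x_d(i)=y/Q$. Here $y\sim\nu_1$ if $i=c_d-1$ and link $c_d$ is on, and $y\sim\nu_0$ otherwise.
- A bit $b_d$, which is 1 in class 0, is 0 in class $J-1$, and is a fair coin in all other classes.

Set $x_d(c_d)=1-\sum_{i\ne c_d}x_d(i)\ge1/J$. Since the priors have equal means, every setting of the links gives

$$\textstyle\sum_ix_d(i)=1\quad\text{and}\quad\mathbb E\,x_d(i)=1/J.\tag{3}$$

The singleton query $\{d\}$ gets a weight drawn from $\nu'_{b_d}$. The tuple $(d_1,\dots,d_r)$, viewed as a query, gets the weight

$$\frac n{2J}\sum_{i=0}^{J-1}\ \prod_{s=1}^r\frac{Jx_{d_s}(i)}n.\tag{4}$$

We call the $i$-th summand the queries of class $i$, and obtain $P$ by normalizing all weights. Class 0 has too much demand and class $J-1$ has spare capacity. The excess can flow along the chain only if the chain is intact.

**Lemma 7** *There is a nonrandom $v$ such that, with probability $1-o(1)$, the intact instance has $V>v+\varepsilon$ and the broken instance has $V<v-\varepsilon$.*

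### C.3 What the Log Reveals

Consider a bipartite tree $F$ of queries and pages in which some pages are *marked* with a bit value. Let $\chi_d$ indicate that $b_d$ equals the mark of $d$, with $\chi_d=1$ for unmarked pages. Give the queries independent uniform classes $i_q$ and define

$$w(F):=\mathbb E\prod_{d\in F}\Big[\chi_d\prod_{q\sim d}Jx_d(i_q)\Big].\tag{5}$$

Each step towards the middle of the chain multiplies by $k$ the number of marks needed to detect a link.

**Lemma 8** *If $F$ has fewer than $k^T$ marks, then $w(F)$ is the same for both instances.*

In a *Poisson log*, a query of weight $y$ occurs $\mathrm{Poi}(\tau y)$ times, independently of the others.

**Lemma 9** *The Poisson logs of the two random instances are within total variation $o(1)$.*

## D Extensions

We consider two changes to the model, namely more tiers and hard capacities.

### D.1 Several Tiers

With several tiers, [1] minimizes $\sum_t[\lambda_t|S_t|+p_tP(q\not\subseteq S_t)]$ over $S_1\subseteq S_2\subseteq\cdots$. Assume that $\lambda_t/p_t$ is non-increasing. The summands then have nested minimizers [14], so the optimum is $\sum_tp_tV_t$, where $V_t$ is (1) with $C=p_t/\lambda_t$. Theorem 1 applies to each term, and a median of repetitions makes the estimates hold simultaneously.

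### D.2 Hard Capacities

The linear relaxation of the problem with capacity $C$ has value $\max_{\lambda\ge0}[V(\lambda)-\lambda C]$, where $V(\lambda)$ is (1) at price $\lambda$. Since $V(\lambda)$ is non-decreasing and at most 1, the grid $\lambda=j\varepsilon/C$ with $1\le j\le\lceil1/\varepsilon\rceil$ loses at most $\varepsilon$. Hence, for fixed $r$ and accuracy, the relaxed miss rate can be estimated from $O(C/\log C)$ queries.

The integer problem behaves differently. We use the second moment argument for planted partitions [15].

**Lemma 10** *For $r=2$ and integer $C$, estimating $\min_{|S|\le C}P(q\not\subseteq S)$ within $\varepsilon<1/8$ with probability $2/3$ requires more than $C/8$ queries.*

So the relaxation that makes tiering tractable also lowers the amount of data needed to evaluate it.

## E Proofs

**Lemma 2** *A cache chosen from $m$ queries can have expected cost at least $1-m/C$ while $V=1/2$.*

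**Proof** Let $P$ be uniform on a random half of $C$ pages, so that $V=1/2$. Suppose the log shows $j\le m$ distinct pages. An unseen page lies in the support with conditional probability at most $1/2$, so caching it does not lower the expected cost. The best conditional expected cost is therefore $j/C+(1-2j/C)\ge1-m/C$. ■

**Lemma 3** *$(1-3\delta)\nu\le\mathbb E\operatorname{tr}(I-H^L)\le\nu$.*

**Proof** Denote by $\rho$ the rank of $A$. A nonzero minor contains a matching, so $\rho\le\nu$. Place a maximum matching on the diagonal and grow a nonsingular principal submatrix by trying its edges in turn. Each new determinant is a nonconstant affine function of the new diagonal entry, so it vanishes with probability at most $1/R$. Hence $\mathbb E\rho\ge(1-\delta)\nu$.

The row sums of $AA^\top$ are at most $K$, so its $\rho$ nonzero eigenvalues lie in $(0,K]$. Their product is, up to sign, a coefficient of an integer polynomial, and is therefore at least 1. If $j$ of them are below $K^{-1/\delta}$, then $1\le K^{\rho-j/\delta}$, so $j\le\delta\rho$.

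An eigenvalue $x$ contributes $1-(1-x/K)^L\in[0,1]$ to the trace. This is 0 for $x=0$ and at least $1-\delta$ for $x\ge K^{-1/\delta}$. The trace thus lies in $[(1-2\delta)\rho,\rho]$. ■

**Lemma 4** *If $|U|\le\delta C$, then $V-6\delta\le\mathbb E\operatorname{tr}(I-H^L)/(MC)\le V$.*

**Proof** The copies of the pages of an optimal cache, together with the virtual queries it misses, form a vertex cover. Hence $\mathbb E\nu\le MCV$.

Conversely, first treat all pages as active. Take a maximum flow $f$ and send each virtual query $q$ to page $d$ with probability $f(q,d)/P(q)$. Page $d$ receives $\mathrm{Poi}(z_d)$ queries, where $z_d\le M$ and $\sum_dz_d=MCV$. The expected excess $g(z)=\mathbb E(\mathrm{Poi}(z)-M)_+$ is convex, with $g(0)=0$ and $g(M)\le\sqrt M$. So $g(z_d)\le\delta z_d$, and at least $MC(V-\delta)$ queries are matched in expectation.

By Markov's inequality and $\sum_d\mu_d\le MCr$, the expected number of inactive pages is at most $|U|+2MCr/\Lambda\le2\delta C$. Each removes at most $M$ matching edges. Hence $\mathbb E\nu\ge MC(V-3\delta)$, and Lemma 3 gives the claim. ■

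**Lemma 5** *There are $h_j$ that vanish for $N<j$, are bounded by $3e^{10u\Gamma}$, and have bias at most $e^{-\Gamma}$.*

**Proof** We use the following classical facts [16]. The Laguerre polynomials $\mathcal L_N(t)=\sum_i\binom Ni(-t)^i/i!$ are orthonormal for $e^{-t}dt$ on $[0,\infty)$. They satisfy $|\mathcal L_N(t)|\le e^{t/2}$ there, and
$$\mathcal L_N(ut)=\sum_j\binom Nju^j(1-u)^{N-j}\mathcal L_j(t).$$
The Bessel function $J_0$ is bounded by 1 on the real line.

For $N\sim\mathrm{Poi}(\mu/u)$, let $f(t):=\mathbb E\mathcal L_N(ut)=\sum_i(-\mu t)^i/i!^2=J_0(2\sqrt{\mu t})$. Since $\mathbb E|\mathcal L_N(ut)|\le e^{2\sqrt{\mu t}}$, Fubini's theorem gives

$$\int_0^\infty e^{-t}\mathcal L_j(t)f(t)\,dt=\mathbb E\binom Nju^j(1-u)^{N-j}=e^{-\mu}\frac{\mu^j}{j!}.\tag{6}$$

Denote by $\mathcal Ig$ the polynomial of degree at most $\Gamma$ that interpolates $g$ at $0,1,\dots,\Gamma$. Define
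$$\mathcal T_jg:=\int_0^{20\Gamma}e^{-t}\mathcal L_j\,g\,dt+\int_{20\Gamma}^\infty e^{-t}\mathcal L_j\,\mathcal Ig\,dt,\qquad h_j(N):=\mathcal T_j[\mathcal L_N(u\,\cdot)].$$
For $N<j$ the interpolation is exact, so $h_j(N)=0$ by orthogonality.

Assume that $|g|\le1$ on $[0,20\Gamma]$. For $t\ge\Gamma$, Lagrange's formula gives
$$|\mathcal Ig(t)|\le\sum_i\frac{t^\Gamma}{i!\,(\Gamma-i)!}=\frac{(2t)^\Gamma}{\Gamma!}\le8^\Gamma e^{t/4}.$$
The two integrals in $\mathcal T_jg$ are therefore bounded by 2 and by $4\cdot8^\Gamma e^{-5\Gamma}<1$. Since $|\mathcal L_N(ut)|\le e^{10u\Gamma}$ on $[0,20\Gamma]$, the bound on $h_j$ follows.

Finally, $\mathbb Eh_j(N)=\mathcal T_jf$ and $|f|\le1$. This differs from (6) by at most $4\cdot8^\Gamma e^{-5\Gamma}+2e^{-10\Gamma}\le e^{-\Gamma}$. ■

**Lemma 6** *The priors $\nu_0,\nu_1$ exist, and their Poisson mixtures are within $4^{-k}$.*

**Proof** Let $y_*=4k^2/\gamma$. Suppose that $p(y)=p(0)+yg(y)$ has degree at most $k$ and that $|p(y)|\le1+\gamma y$ on $[1,y_*]$. Denote by $G$ the maximum of $|g|$ on $[0,y_*]$.

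On $[1/\gamma,y_*]$ we have $|g|\le\gamma(2+|p(0)|)$. The Markov brothers' inequality gives $|g'|\le2k^2G/y_*=\gamma G/2$ on $[0,y_*]$. Hence $G\le\gamma(2+|p(0)|)+G/2$. Together with $|p(0)|\le1.1+G$, this yields $|p(0)-p(1)|\le G\le8\gamma$.

By the Hahn–Banach and Riesz theorems there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[1,y_*]$ with
$$\int p\,d\sigma=p(0)-p(1)\ \text{ whenever }\deg p\le k,\qquad\int(1+\gamma y)\,d|\sigma|\le8\gamma.$$
Its two parts have the same mass, at most $4\gamma$, and first moments at most 8. Add a unit atom at 0 to $\sigma_-$ and a unit atom at 1 to $\sigma_+$. Normalizing gives $\nu_0$ and $\nu_1$.

For the last claim, expand the Poisson probabilities in powers of $y$. Terms of degree at most $k$ cancel. The $\ell_1$ distance is thus at most $\sum_{j>k}(2\tau y_*)^j/j!\le\sum_{j>k}(0.08e)^j\le4^{-k}$. ■

**Lemma 7** *With probability $1-o(1)$, the intact instance has $V>v+\varepsilon$ and the broken instance has $V<v-\varepsilon$.*

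**Proof** Let $X_i=\frac Jn\sum_dx_d(i)$ and $h=n/(2J)$. The queries of class $i$ have total weight $hX_i^r$. Each consists of $r$ independent pages with law $Jx_d(i)/(nX_i)$. Call a page *free* if its singleton weight is zero.

Both $r$ and all singleton weights are polylogarithmic in $n$. By Chebyshev's inequality, the following hold with probability $1-o(1)$:

- Every $X_i^r$ is $1+o(1)$, and the total weight is $(1+o(1))C$.
- All page counts used below are within $o(n)$ of their means.

We omit $o(n)$ terms from now on. Then $CV$ is the minimum of $|S|$ plus the missed weight. Pages that are not free have singleton weight at least 1, so we may cache them all. Their expected number $B$ is the same in both instances. The numbers of free pages in classes $0,1,\dots,J-2,J-1$ are $0,h,\dots,h,2h$, each multiplied by $\nu_0'(\{0\})\in[1-4\gamma,1]$.

(A) In the broken instance, cache also the free pages of all classes below $T$, and every other page with a positive affinity to such a class. There are at most $(T-1)h$ pages of the first kind and $4\gamma Tn$ of the second. Only queries of the other $T$ classes can miss. Hence
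$$CV\le B+n/2-h+2J\gamma n.$$

(B) In the intact instance, fix any cache. Call class $i$ *served* if its queries are hit with probability at least $\gamma$. A single page of such a query is then uncached with probability at most $\log(1/\gamma)/r\le1/(\gamma r)$. Every page of class $\min(i+1,J-1)$ has $x_d(i)\ge1/Q$, so it is drawn with probability at least $1/(Qn)$. Thus at most $Qn/(\gamma r)\le\gamma n$ pages of that class are uncached.

If $s$ classes are served, their images under $i\mapsto\min(i+1,J-1)$ contain at least $(1-4\gamma)hs$ free pages. All but $J\gamma n$ of these are cached. Each unserved class has missed weight at least $(1-\gamma)h$. Hence
$$CV\ge B+(1-4\gamma)n/2-J\gamma n\ge B+n/2-2J\gamma n.$$

The two bounds differ by $h-4J\gamma n=n/(4J)$. Since $n\ge C/8.5-1$, the gap in $V$ is at least $1/(68T)-o(1)$, while $2\varepsilon\le1/(70T)$. Take $v$ to be the midpoint. ■

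**Lemma 8** *If $F$ has fewer than $k^T$ marks, then $w(F)$ is the same for both instances.*

**Proof** A tree consisting of one page is trivial. Otherwise root $F$ at a query, and denote by $w(F,i)$ the expectation (5) given that the root has class $i$. We allow every page its own setting of the links. If $F$ has no marks, removing leaves one at a time with (3) shows that $w(F,i)=1$. We prove the following by induction on $t=1,\dots,T$:

> If $F$ has fewer than $k^t$ marks, then $w(F,i)$ does not depend on the settings of the links of depth at least $t$.

It suffices to switch one such link $\ell$ at one page $d$. Removing $d$ splits $F$ into branches $F_1,F_2,\dots$, each attached to $d$ through a query. Hence
$$w(F,i)=\mathbb E\Big[\chi_d\prod_s\sum_jx_d(j)\,g_s(j)\Big],$$
where the numbers $g_s(j)$ do not depend on the data of $d$. For a branch that does not contain the root, $g_s(j)=w(F_s,j)$.

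The switch matters only when $c_d=\ell$. It then changes only the law of $y=Qx_d(\ell-1)$. The $s$-th factor is affine in $y$, with slope $(g_s(\ell-1)-g_s(\ell))/Q$. We claim that this slope vanishes if $F_s$ avoids the root and has fewer than $k^{t-1}$ marks.

For $t=1$ such a branch has no marks, so $g_s\equiv1$. For $t\ge2$, the links $\ell-1,\ell,\ell+1$ have depth at least $t-1$. By induction we may switch them off throughout $F_s$. No remaining link then touches class $\ell-1$ or $\ell$, and both classes have fair bits. Exchanging these two classes is a symmetry, so $g_s(\ell-1)=g_s(\ell)$.

At most $k-1$ branches have $k^{t-1}$ or more marks, and one branch contains the root. The product is therefore a polynomial of degree at most $k$ in $y$. Its mean is the same under $\nu_0$ and $\nu_1$, which completes the induction. Take $t=T$ and average over $i$. ■

**Lemma 9** *The two Poisson logs are within total variation $o(1)$.*

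**Proof**

(A) *Singletons.* Let $\pi=4^{-k'}$. By Lemma 6, the singleton count of a page with bit $b$ has a law of the form $(1-\pi)\Pi+\pi\Pi_b$, where $\Pi$ does not depend on $b$. Mark each page independently with probability $\pi$ and reveal the bits of the marked pages. The singleton counts can be simulated from this information. It thus suffices to compare the observations $\omega$ consisting of the logged tuples, the marked set and the revealed bits.

(B) *The log is a forest with few marks per tree.* Denote by $\mathcal E$ the event that the incidence multigraph of tuples and pages is a forest with fewer than $k^T$ marks in each component. With probability $1-o(1)$, all $X_i\ge1/2$ and there are at most $\tau n$ tuples. Condition on such page data, on the number of tuples and on their classes. All entries of the tuples are then independent, and each takes any given value with probability at most $2J/n$.

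Let $\theta=2Jr^2\tau$. Since $1/k'\le r^{T/2}/\log C$, the range of $r$ gives $r^2/k'\to0$. Hence $\theta\to0$, and $r\pi\le3^{-k'}$ for large $C$.

A cycle through $j$ tuples requires $j$ disjoint pairs of entries to coincide. The expected number of cycles is therefore at most $\sum_{j\ge1}\theta^j=o(1)$.

Counting spanning trees, the expected number of components with $j$ tuples is at most
$$\frac{(\tau n)^j}{j!}\,j^{j-2}\Big(\frac{2Jr^2}n\Big)^{j-1}\le ne^j\theta^{j-1}.$$
Such a component has at most $jr$ pages. It has $s=k^T$ or more marks with probability at most $(jr\pi)^s/s!\le e^j(r\pi)^s$. Summing over $j$ gives $O(n3^{-k'k^T})=O(C\cdot3^{-\log C})=o(1)$. So $\mathcal E$ has probability $1-o(1)$ in both instances.

(C) *A common dominating measure.* Since $\sum_iX_i=J$, convexity shows that the total tuple weight $h\sum_iX_i^r$ is always at least $n/2$. Let $\omega\in\mathcal E$ have $j$ tuples, which are necessarily distinct. By (4) and the independence of the pages, its probability is at most
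$$\Phi(\omega):=e^{-\tau n/2}\big(\tau n^{1-r}/2\big)^j\cdot\Pr(\text{marked set})\cdot\prod_{\text{components }F}w(F).$$

By Lemma 8, $\Phi$ is the same for both instances. The last factor sums to 1 over the revealed bits. The other factors form the law of the tuples and the marked set when all tuples have equal weight. Hence $\Phi(\mathcal E)\le1$.

The two laws $P_0,P_1$ of $\omega$ therefore satisfy
$$\sum_{\omega\in\mathcal E}\min(P_0(\omega),P_1(\omega))\ge P_0(\mathcal E)+P_1(\mathcal E)-\Phi(\mathcal E)\ge1-o(1).\qquad\blacksquare$$

**Lemma 10** *Under a hard capacity, $C/8$ queries do not suffice for $r=2$.*

**Proof** Take $2C$ pages. In the first instance a query consists of two independent uniform pages, and the best miss rate is $3/4$. In the second, draw a uniform balanced sign vector $\sigma$ and condition the two pages on having equal signs. The best miss rate is then at most $1/2$.

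The likelihood ratio of a query $(d,d')$ is $1+\sigma_d\sigma_{d'}$. For an independent copy $\sigma'$ and $Z=\langle\sigma,\sigma'\rangle$, logs of length $m$ satisfy
$$1+\chi^2=\mathbb E\big(1+Z^2/(4C^2)\big)^m\le\mathbb Ee^{mZ^2/(4C^2)}.$$
Here $Z$ is twice a sum of $C$ signs drawn without replacement, so Hoeffding's inequality gives $\mathbb Ee^{tZ}\le e^{2Ct^2}$. Averaging over a Gaussian $t$ yields $1+\chi^2\le(1-2m/C)^{-1/2}$. For $m\le C/8$ the total variation is at most $\frac12\sqrt{\chi^2}<1/5$. An estimator would require at least $1/3$. ■

**Theorem 1** *In the stated range, $a\,r^{1/(560\varepsilon)}C/\log C\le m(C,r,\varepsilon)\le b\,r^{37/\varepsilon}C/\log C$.*

**Proof**

(A) *Upper bound.* We have $L^2=O_\varepsilon(r^{4+36/\varepsilon})=o(\log C)$. For large $C$ this gives $u\ge1$ and $|U|\le L\lceil\sqrt C\rceil\le\delta C$. Condition on all earlier runs. The bins outside $U$ are unread, so they remain independent with their original laws. We compare the next run with (2).

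First consider overflow. An abort at a page requires two independent $\mathrm{Poi}(\mu_d)$ counts with $N_1\le\Lambda\le\Gamma/4$ and $N_2>\Gamma$. Given their sum, $N_1$ is binomial with parameter $1/2$, and it would have to be at most a fifth of that sum. By Hoeffding's inequality this has probability at most $e^{-\Gamma/6}$. Aborts thus change the mean by at most $2^{L+1}Le^{-5L}\le\delta$, where we used $L\ge1/\delta$.

Next consider the multipliers. A request returns $(q_1,\dots,q_j)$ with signed mass $\mathbb Eh_j(N)\prod_iP_d(q_i)$. By Lemma 5, this signed law, including overflow, is within $\eta=2(\Gamma+1)e^{-\Gamma}$ of the true law in $\ell_1$.

For an adaptive procedure with at most $s$ requests and output bounded by 1, the resulting error satisfies $e_s\le\eta+(1+\eta)e_{s-1}$, with $e_0=0$. The multipliers therefore change the mean by at most $2^{L+1}((1+\eta)^{2L}-1)\le\delta$. So each run has conditional mean within $8\delta$ of $V$.

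Each multiplier is at most $3(\Gamma+2)^2e^{10u\Gamma}\le e^{11u\Gamma}$ in absolute value. A run is thus bounded by
$$2^{L+1}e^{22u\Gamma L}\le e^{700uL^2}=C^{1/8}.$$
The deviations of the runs from their conditional means are martingale differences, so their average has variance at most $C^{-1/4}$. The estimate is therefore within $9\delta=\varepsilon$ of $V$ with probability $1-o(1)$.

With probability $1-o(1)$, the number of queries used is at most
$$4rMC/u+\lceil\sqrt C\rceil=O_\varepsilon(r^{5+36/\varepsilon})\,C/\log C,$$
and $5+36/\varepsilon\le37/\varepsilon$.

(B) *Lower bound.* Assume first that $k\ge2$. With probability $1-o(1)$ the Poisson log has at least $\tau C/2$ queries. In random order these are independent draws from $P$. By Lemma 7, an estimator using at most $\tau C/2$ queries would identify the instance with probability $2/3-o(1)$. This contradicts Lemma 9. Since $k^T\le\log C$,
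$$m(C,r,\varepsilon)\ge\frac{\tau C}2\ge\frac{\gamma k^TC}{400\log C}=\Omega_\varepsilon(r^{T/2})\frac C{\log C},$$
and $T/2\ge1/(560\varepsilon)$.

If $k<2$, then $r$ is bounded in terms of $\varepsilon$, and the classical single-page bound suffices. Apply Lemma 6 with $k'=\lceil\log C\rceil$. Give $\lfloor C/\bar y\rfloor$ pages independent singleton weights, all from $\nu'_0$ or all from $\nu_1'$. With probability $1-o(1)$, the values of $V$ are separated by $(1-4\gamma)/8-o(1)>2\varepsilon$. The Poisson logs are within $C4^{-k'}=o(1)$ in total variation. Hence $m=\Omega_\varepsilon(C/\log C)$. ■
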